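\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vio}{vio}
\DeclareMathOperator*{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}

\title{Two-Stage Robust Quadratic Optimization with Equalities\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

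\begin{document}
\maketitle

\begin{abstract}
We study two-stage robust problems with arbitrarily many non-convex quadratic equalities and inequalities, where the control, uncertainty and state variables range over ellipsoids. General methods for these problems take time exponential in the dimension. We show that quasi-polynomial time suffices if each constraint may be violated by a fraction $\eps$ of its range. For $M$ quadratic functions of $n$ variables, we construct $M^{O(\eps^{-4}\log n)}$ affine decision rules that reproduce the effect of every second-stage response, for all controls and all realizations of the uncertainty. No convexity, uniqueness or regularity is assumed. Using such rules for each stage, we solve a problem with $N$ variables and constraints globally, to any fixed accuracy, in time $N^{O(\log N)}$. The same holds for any fixed number of stages. Under the Exponential Time Hypothesis, time $N^{o(\log N)}$ is impossible even for checking robust feasibility. For uniformly regular equalities we also obtain exactly robust solutions, and we give an application to AC optimal power flow.
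\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions often have to be taken before all data are available. Adjustable robust optimization (ARO)~\cite{BGGN} models this situation with two kinds of variables. \emph{Control} variables are chosen first. Then an uncertain parameter is revealed, and the \emph{state} variables respond to it. A control is robustly feasible if an admissible response exists for every parameter in a given uncertainty set. In power, gas and water networks, the response has to solve a system of non-linear equations. The decision rule that maps controls and parameters to states is then implicit, and it can be multivalued or undefined.

Kuryatnikova, Ghaddar and Molzahn~\cite{KGM} study this problem for quadratic constraints and ellipsoidal uncertainty. They split the control and uncertainty sets into small pieces, replace the implicit rule on each piece by its affine Taylor approximation, and remove the uncertainty with the S-lemma. Their method needs non-singular Jacobians, solves its subproblems locally, and guarantees approximate feasibility outside an exceptional subset of the uncertainty set. They identify the choice of the pieces as its main limitation, and their experiments use a single piece. Indeed, covering a $d$-dimensional unit ball by pieces of radius $r$ takes at least $r^{-d}$ of them.

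This raises two questions. How many affine pieces does a quadratic second stage really need? Can the two-stage problem be solved globally, to a prescribed accuracy, without an exponential dependence on the dimension? This paper answers both.

\subsection{Contribution}\label{subsec:contr}

Let $N$ be the total number of variables and constraints. We measure the error in each function relative to its range over the ellipsoids that contain the variables, as is common in non-convex quadratic optimization~\cite{Vavasis}. There are three main results.
\medskip

\noindent\textbf{Quasi-polynomially many affine decision rules suffice.}
For any $M$ quadratic functions of $n$ variables, we compute a list of $M^{O(\eps^{-4}\log n)}$ affine rules with the following property (Theorem~\ref{thm:rules}). Whatever the control, the uncertainty and the response, some rule in the list gives all $M$ functions the same values as that response, up to $\eps$. The list is computed in advance and needs no partition. Its rules come from the Lagrangian, so singular Jacobians and multiple solutions cause no difficulty.
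\medskip

\noindent\textbf{A global approximation scheme.}
We give a deterministic algorithm that either proves infeasibility or returns a control whose cost exceeds the global robust optimum by at most $\eps$, and which admits an $\eps$-feasible response to \emph{every} realization (Theorem~\ref{thm:main} and Corollary~\ref{cor:aro}). Its running time is at most
\begin{equation}\label{eq:time}
\exp\Big(\min\big\{2^{\eps^{-c}}\log^2N,\ \ \eps^{-c}\log^4N\big\}\Big)
\end{equation}
for a constant $c$. The first bound holds for any fixed number of stages. If the controls enter only the equalities, linearly and separately, they can range over any compact convex set (Corollary~\ref{cor:linear}). Under a quantitative version of the Jacobian condition of~\cite{KGM}, a slight tightening of the inequalities makes the solution exactly robust (Corollary~\ref{cor:exact}).
\medskip

\noindent\textbf{Matching lower bounds.}
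Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $N^{o(\log N)}$ for any fixed $\eps<1/64$. The length $N^{O(\log N)}$ of the list is optimal unconditionally (Theorem~\ref{thm:lower}). Thus, under ETH, the complexity of the problem at any sufficiently small fixed accuracy is $N^{\Theta(\log N)}$.
\medskip

These are complexity results, and the constants are too large for direct use. The guarantees are informative when the ellipsoids describe the variables at their natural scale. Remark~\ref{rem:box} explains why they cannot hold for boxes.

\subsection{Existing solution approaches}\label{subsec:literature}

Affine decision rules were introduced in~\cite{BGGN}. Finite lists of second-stage decisions are studied in~\cite{BC,HKW}, and partitions of the uncertainty set in~\cite{PdH}. For linear covering problems, piecewise affine rules come with approximation factors that grow with the dimension~\cite{BEG}. For non-linear equalities, there are polynomial optimization hierarchies~\cite{ALSV,Lasserre} and convex restrictions~\cite{LTMR}. The hierarchies are not known to reach a given accuracy in subexponential time. Convex restrictions certify exact feasibility but not global optimality. Real quantifier elimination~\cite{Renegar} solves the problem exactly in exponential time. To our knowledge, no subexponential approximation scheme was known for general two-stage robust quadratic problems over ellipsoids.

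More is known when there is no alternation of quantifiers. Problems with a fixed number of quadratic constraints are tractable~\cite{Barvinok,GP,Bienstock}. Gay et al.~\cite{Gay} recently placed pure-state consistency problems, which are succinct systems of quadratic constraints on a sphere, in QMA. Our contribution concerns alternation, and we claim no novelty for a single block of variables. The closest result that allows max--min objectives is the sampling theorem of Deligkas et al.~\cite{DFMS}, which extends~\cite{LMM}. It replaces the convex hull of a given list of points by a small grid. No small grid exists in our setting: the single equality $\|x-\zeta\|^2=0$ on the unit ball already needs exponentially many values of $x$. We therefore enumerate affine maps in place of points.

Several of our tools are known. Nets of matrices obtained by Maurey's sampling method are used by Brand\~ao and Harrow~\cite{BH}. The approximation of density matrices by sparse Gibbs states comes from matrix multiplicative weights, see~\cite{ACHKN}. Rounding semidefinite solutions with random signs appears in~\cite{NRT}, and we derandomize it with pessimistic estimators~\cite{Raghavan}. The principle that a well-spread semidefinite solution yields a true solution appears, in a different form, in~\cite{BR}. Proposition~\ref{prop:structure} is in the spirit of Yuan's bound on the number of negative eigenvalues of the Lagrangian for two constraints~\cite{Yuan}. The lower bound groups variables into blocks of square-root size, as in~\cite{AIM}.

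The rest of the paper has the following structure. Section~\ref{sec:problem} states the problem. Section~\ref{sec:rules} constructs the decision rules, and Section~\ref{sec:elim} uses them to eliminate the stages. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:acopf} treats AC optimal power flow (ACOPF), and Section~\ref{sec:concl} concludes.

\section{Problem formulation and general framework}\label{sec:problem}

We first fix the notation. We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\ip{A}{B}=\trace(AB)$ for symmetric $A,B$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\B^n$ is the unit ball in $\R^n$. Quadratic means of degree at most two. If $q(u)=u\tr Hu+2h\tr u+q(0)$ with $H$ symmetric, we call $H$ the \emph{matrix of $q$} and set $\|q\|=\max\{\|H\|,\|h\|\}$. We call $q$ \emph{normalized} if $\|q\|\le1$.

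\begin{problem}[Two-stage quadratic ARO problem]\label{pr:aro}
\begin{align*}
f^*=\inf_{y\in E_y}\quad & f(y)\\
\text{s.t.}\quad & \text{for every }\zeta\in\Omega\text{ there is }x\in E_x\text{ with}\\
& L_i(y,\zeta,x)=0\ \text{ for all } i\in[m_{eq}],\\
& G_i(y,\zeta,x)\ge0\ \text{ for all } i\in[m_{in}].
\end{align*}
\end{problem}

\begin{assumption}[The objective and the constraints]\label{as:basic}
The functions $f,L_i,G_i$ are quadratic. The sets $E_y,\Omega,E_x$ are ellipsoids, given as affine images of unit balls.
\end{assumption}

In~\cite{KGM}, the controls and states lie in compact sets $S_y,S_x$ defined by quadratic constraints. To obtain Problem~\ref{pr:aro}, enclose these sets in ellipsoids and add their constraints to $L$ and $G$. We assume no relation between the number of states and $m_{eq}$.

\begin{assumption}[Scaling, without loss of generality]\label{as:wlog}
The three ellipsoids are unit balls, and $f,L_i,G_i$ are normalized.
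\end{assumption}

To achieve this, change variables and divide each non-constant function $q$ by $\|q\|$. The identities $2u\tr Hu=q(u)+q(-u)-2q(0)$ and $4h\tr u=q(u)-q(-u)$ show that $\|q\|\le\max q-\min q$ over the domain. So an error $\eps$ after scaling is at most a fraction $\eps$ of the range of the original function.

\begin{definition}[Approximate robustness]
Let $\vio(y,\zeta,x)$ be the largest of the numbers $0$, $|L_i(y,\zeta,x)|$ and $-G_i(y,\zeta,x)$. A control $y$ is \emph{$\eps$-robust} if $\max_{\zeta\in\Omega}\min_{x\in E_x}\vio(y,\zeta,x)\le\eps$.
\end{definition}

Throughout, $0<\eps\le1/2$ and $N\ge3$. Running times count arithmetic operations. For readability, we treat elementary functions and symmetric eigendecompositions as exact. They are needed only up to a backward error that is inverse polynomial in the running time, so the bounds carry over to the bit model with a polynomial overhead.

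Our approach rests on the next notion. In it, $x$ is the block of variables chosen last, and $z$ collects everything chosen before.

\begin{definition}[Complete list of rules]
Let $q=(q_1,\dots,q_M)$ be a function of $(z,x)$. A finite list $\cP$ of affine maps $p:\R^{n_z}\to\R^{n_x}$ is \emph{$\eps$-complete} for $q$ if for all $z\in\B^{n_z}$ and $x\in\B^{n_x}$ there is $p\in\cP$ with
\[
\|q(z,p(z))-q(z,x)\|_\infty\le\eps .
\]
We allow $n_z=0$, in which case the maps are points.
\end{definition}

A complete list replaces the choice of $x$ by a finite choice. Since the rules are affine, the functions $q_i(z,p(z))$ are again quadratic. The same step can therefore be applied to the uncertainty, and then to the controls.

\section{Piecewise affine decision rules without partitioning}\label{sec:rules}

In this section we fix $M\ge2$ normalized functions
\[
q_i(z,x)=x\tr A_ix+2x\tr(B_iz+b_i)+c_i(z),\qquad i\in[M],
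\]
with matrices $H_i$. Thus $A_i$ and $B_i$ are blocks of $H_i$, and $\|A_i\|,\|B_i\|,\|b_i\|\le1$. We always include $q_1(z,x)=\|x\|^2$, so that the rules also reproduce the norm of the response. We set $n=n_z+n_x+1$ and write $A_\lambda=\sum_i\lambda_iA_i$, and likewise $B_\lambda,b_\lambda,H_\lambda$.

We also fix a \emph{dictionary} $(\cW,\omega)$. This is a finite set $\cW=-\cW$ of symmetric matrices of norm at most one and a number $\omega\ge1$ such that $H_i\in\omega\conv\cW$ for all $i$. One can always take $\cW=\{\pm H_i\}$ and $\omega=1$. A different choice will give the optimal exponent in Section~\ref{sec:elim}. Finally, let
\[
\delta=\frac{\eps}{25},\qquad \theta=\frac{\delta^2}{272\ln(2M)},\qquad
\cD=\{\Sigma:\ 0\preceq\Sigma\preceq\theta I,\ \trace\Sigma\le2\},
\]
where $\Sigma$ has order $n_x$. We call the matrices in $\cD$ \emph{flat}.

\subsection{The structure of a second-stage response}

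Our main observation is that any response can be replaced by a flat matrix and a stationary point of a Lagrangian. This Lagrangian has only $O(\eps^{-2}\log M)$ directions of negative curvature.

\begin{proposition}\label{prop:structure}
For all $z\in\B^{n_z}$ and $x\in\B^{n_x}$ there are $\mu\in\B^{n_x}$, $\Sigma\in\cD$ and $\lambda\in\R^M$ with $\|\lambda\|_1\le1$ such that
\begin{enumerate}[label=(\alph*)]
\item $|q_i(z,\mu)+\ip{A_i}{\Sigma}-q_i(z,x)|\le\delta$ for all $i\in[M]$;
\item $(A_\lambda+\delta I)\mu+B_\lambda z+b_\lambda=0$;
\item $A_\lambda$ has at most $2/\theta$ negative eigenvalues.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r_i(\mu,\Sigma)=q_i(z,\mu)+\ip{A_i}{\Sigma}-q_i(z,x)$, and consider the problem
\[
\min\big\{\delta\|\mu\|^2+\|r(\mu,\Sigma)\|_\infty:\ \mu\in\R^{n_x},\ 0\preceq\Sigma\preceq\theta I\big\}.
\]
The objective is continuous and coercive, so a global minimizer $(\mu,\Sigma)$ exists. The point $(x,0)$ has value at most $\delta$. This gives $\|\mu\|\le1$ and (a). By (a) for $i=1$, we have $\trace\Sigma\le1+\delta\le2$, so $\Sigma\in\cD$.

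Let $\Lambda$ be the subdifferential of $\|\cdot\|_\infty$ at $r(\mu,\Sigma)$. It is a compact convex subset of the unit $\ell_1$-ball. For $\|d\|\le1$ and $0\preceq\Sigma'\preceq\theta I$, the derivative of the objective in the direction $(d,\Sigma'-\Sigma)$ is non-negative:
\[
\max_{\lambda\in\Lambda}\Big[2d\tr\big((A_\lambda+\delta I)\mu+B_\lambda z+b_\lambda\big)+\ip{A_\lambda}{\Sigma'-\Sigma}\Big]\ge0 .
\]
The bracket is affine in $\lambda$ and affine in $(d,\Sigma')$. By the minimax theorem, a single $\lambda\in\Lambda$ makes it non-negative for all $(d,\Sigma')$. Taking $\Sigma'=\Sigma$ gives (b).

Taking $d=0$ shows that $\Sigma$ minimizes $\ip{A_\lambda}{\Sigma'}$ over $0\preceq\Sigma'\preceq\theta I$. Let $v_j$ be orthonormal eigenvectors of $A_\lambda$ with eigenvalues $\alpha_j$. Then $\ip{A_\lambda}{\Sigma}=\sum_j\alpha_jv_j\tr\Sigma v_j$ with $v_j\tr\Sigma v_j\in[0,\theta]$, while the minimum equals $\theta\sum_{\alpha_j<0}\alpha_j$. Hence $v_j\tr\Sigma v_j=\theta$ whenever $\alpha_j<0$. Now (c) follows from $\trace\Sigma\le2$.
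\end{proof}

The non-convex problem in this proof is never solved. We use only its consequence: outside a subspace of dimension $2/\theta$, the vector $\mu$ is an affine function of $z$ determined by $\lambda$.

\subsection{Replacing flat matrices by vectors}

We first show that a flat matrix can be rounded to a vector.

\begin{proposition}\label{prop:signs}
Let $U$ be a matrix with $UU\tr\in\cD$. For $i\in[M]$, let $A_i'$ be symmetric with $\|A_i'\|\le1$, and let $\|a_i\|\le4$. One can find in polynomial time a sign vector $s$ such that $g=Us$ satisfies
\[
|g\tr A_i'g+2a_i\tr g-\ip{A_i'}{UU\tr}|\le\delta\quad\text{for all }i\in[M].
\]
\end{proposition}

\begin{proof}
Let $C_i$ be $U\tr A_i'U$ with its diagonal set to zero, and let $l_i=2U\tr a_i$. For a sign vector $s$, the error to be bounded is $e_i(s)=s\tr C_is+l_i\tr s$. Since $\|U\|^2\le\theta$ and $\|U\|_F^2\le2$, we have
\[
\|C_i\|\le2\theta,\qquad\|C_i\|_F^2\le2\theta,\qquad\|l_i\|^2\le64\theta .
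\]
Let $\tau=2\ln(2M)/\delta$, so that $\|2\tau C_i\|\le1/2$. For a standard Gaussian vector $\xi$ and $t=\pm\tau$,
\begin{equation}\label{eq:mgf}
\mathbb E\,e^{te_i(\xi)}=\det(I-2tC_i)^{-1/2}\exp\Big(\tfrac{t^2}{2}\,l_i\tr(I-2tC_i)^{-1}l_i\Big).
\end{equation}
We have $\trace C_i=0$, and $-\ln(1-\alpha)\le\alpha+\alpha^2$ for $|\alpha|\le1/2$. So \eqref{eq:mgf} is at most
$\exp(2\tau^2\|C_i\|_F^2+\tau^2\|l_i\|^2)\le e^{68\tau^2\theta}=2M$. Therefore the function $\Phi(\xi)=\sum_i(e^{\tau e_i(\xi)}+e^{-\tau e_i(\xi)})$ has expectation at most $(2M)^2$.

Each $e_i$ is affine in each coordinate, and $\cosh\alpha\le e^{\alpha^2/2}$. Thus replacing one Gaussian coordinate by a uniform random sign does not increase $\mathbb E\,\Phi$. We fix the better of the two signs and move to the next coordinate. The required expectations are given by \eqref{eq:mgf} for principal submatrices of $C_i$ and updated linear terms. At the end, $e^{\tau|e_i(s)|}\le\Phi(s)\le(2M)^2$, which means $|e_i(s)|\le\delta$.
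\end{proof}

In our application the vectors $a_i$ depend on $z$, but the rules must be fixed before $z$ is known. The next result provides one set of offsets that works for all $a_i$.

\begin{proposition}\label{prop:offsets}
In time $\exp\big(O(\delta^{-2}(\omega^2\log|\cW|\log n+\log M))\big)$ one can list a set $\cG$ of vectors of norm at most $\sqrt2$ with the following property. For every $\Sigma\in\cD$ and all $a_1,\dots,a_M$ of norm at most $4$, there is $g\in\cG$ with
\[
|g\tr A_ig+2a_i\tr g-\ip{A_i}{\Sigma}|\le3\delta\quad\text{for all }i\in[M].
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a net of flat matrices.} For $\Sigma\in\cD$, let $\rho(\Sigma)$ be the block-diagonal matrix of order $n$ with blocks $0_{n_z}$, $\Sigma/2$ and $1-\trace\Sigma/2$. It is positive semidefinite and has trace one. Pad the matrices $H_i$ and those in $\cW$ with a zero row and column. Let $\gamma=\delta/(10\omega)$, and write $\rho_R=e^R/\trace e^R$.

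Fix $\Sigma$ and start with $R=0$. As long as some $W\in\cW$ has $\ip{W}{\rho(\Sigma)-\rho_R}>2\gamma$, replace $R$ by $R+\gamma W$. The Golden--Thompson inequality $\trace e^{X+Y}\le\trace(e^Xe^Y)$ and the bound $e^{\gamma W}\preceq I+\gamma W+\gamma^2I$ give
\[
\ln\trace e^{R+\gamma W}\le\ln\trace e^R+\gamma\ip{W}{\rho_R}+\gamma^2 .
\]
So $\ln\trace e^R-\ip{R}{\rho(\Sigma)}$ drops by at least $\gamma^2$ in each step. This quantity starts at $\ln n$ and is never negative. Hence the process stops after at most $\gamma^{-2}\ln n$ steps.

We now enumerate all sums $R$ of at most $\gamma^{-2}\ln n$ elements of $\gamma\cW$. For each of them, we solve the semidefinite program
\[
\min_{\Sigma'\in\cD}\ \max_{W\in\cW}\ \ip{W}{\rho(\Sigma')-\rho_R}
\]
to accuracy $\gamma$ and store the feasible point found. For every $\Sigma\in\cD$, some stored $\Sigma'$ then satisfies $|\ip{W}{\rho(\Sigma)-\rho(\Sigma')}|\le2\gamma+3\gamma$ for all $W\in\cW$. It follows that
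\[
|\ip{A_i}{\Sigma-\Sigma'}|=2|\ip{H_i}{\rho(\Sigma)-\rho(\Sigma')}|\le10\omega\gamma=\delta .
\]

\emph{Step 2: reducing the rank.} Write each stored matrix as $\Sigma'=\sum_lv_lv_l\tr$, with orthogonal vectors $v_l$ of weight $\|v_l\|^2\le\theta$. Starting from singletons, merge two groups of vectors whenever their total weight is at most $\theta$. At the end, at most one group has weight at most $\theta/2$, so there are at most $4/\theta+1$ groups.

Let $P_j$ be the orthogonal projector onto the span of group $j$. Apply Proposition~\ref{prop:signs} with the columns $v_l$, the matrices $A_i'=\sum_jP_jA_iP_j$ and zero linear terms. Denote the resulting vector by $g'$, and set $g_j=P_jg'$ and $\Sigma''=\sum_jg_jg_j\tr$. The $g_j$ are orthogonal, and $\|g_j\|^2$ is the weight of group $j$. Hence $\Sigma''\in\cD$. Moreover, $\ip{A_i}{\Sigma''}=(g')\tr A_i'g'$ and $\ip{A_i}{\Sigma'}=\ip{A_i'}{\Sigma'}$, so $|\ip{A_i}{\Sigma'-\Sigma''}|\le\delta$.

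\emph{Step 3: enumerating signs.} Put all sums $\sum_j\pm g_j$ into $\cG$. This adds at most $2^{4/\theta+1}$ vectors for each $\Sigma'$. For any $a_i$, Proposition~\ref{prop:signs} with the columns $g_j$ and the matrices $A_i$ shows that one of these sums has error at most $\delta$ with respect to $\Sigma''$. Adding the three errors finishes the proof.
\end{proof}

\subsection{Constructing the list}

To solve the equation in Proposition~\ref{prop:structure}(b), we use a polynomial in place of the matrix inverse. This will matter in Section~\ref{sec:elim}. Let $\varphi_0(\alpha)=1/\max\{\alpha+\delta,\delta/2\}$ and $D=\lceil576\,\delta^{-6}\rceil$, and define the Bernstein polynomial
\begin{equation}\label{eq:bern}
\varphi(\alpha)=\sum_{j=0}^D\varphi_0\Big(\frac{4j}{D}-2\Big)\binom Dj\Big(\frac{2+\alpha}{4}\Big)^j\Big(\frac{2-\alpha}{4}\Big)^{D-j}.
\end{equation}
For $|\alpha|\le2$, this is the expectation of $\varphi_0$ at a random point with mean $\alpha$ and standard deviation at most $2/\sqrt D$. As $\varphi_0$ has Lipschitz constant $4/\delta^2$, we get $|\varphi-\varphi_0|\le\delta/3$ on $[-2,2]$. Consequently,
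\begin{equation}\label{eq:phi}
0\le\varphi\le2/\delta\ \text{ on }[-2,2],\qquad|1-(\alpha+\delta)\varphi(\alpha)|\le\delta\ \text{ on }[-\delta/2,2].
\end{equation}

\begin{algo}[A complete list of affine decision rules]\label{alg:rules}
Set $\eta=\delta^2/6$.
\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item Compute the set $\cG$ from Proposition~\ref{prop:offsets}.
\item Enumerate all averages $\tilde H$ of $\lceil33\omega^2\eta^{-2}\ln(2n)\rceil$ elements of $\omega\cW$ that have $\|\tilde H\|\le2$, and all averages $\tilde b$ of $\lceil\eta^{-2}\rceil$ elements of $\{\pm b_i\}$. Repetitions are allowed.
\item For each $\tilde H$, let $\tilde A,\tilde B$ be its blocks in the positions of $A_i,B_i$. Let $V$ be spanned by eigenvectors for the $\min\{n_x,\lfloor2/\theta\rfloor\}$ smallest eigenvalues of $\tilde A$. Enumerate the points $v$ of a $\delta$-net of the ball of radius $7/\delta$ in $V$.
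\item For all $\tilde H,\tilde b,v$ and all $g\in\cG$, output the rule
\begin{equation}\label{eq:rule}
p(z)=-\varphi(\tilde A)(\tilde Bz+\tilde b)+v+g .
\end{equation}
\end{enumerate}
\end{algo}

\begin{theorem}[Guarantees of Algorithm~\ref{alg:rules}]\label{thm:rules}
Algorithm~\ref{alg:rules} returns an $\eps$-complete list for $q$. The linear and constant parts of each rule have norm $O(1/\eps)$. The length of the list and the running time are at most
\[
\exp\Big(O\big(\eps^{-4}(\omega^2\log|\cW|\log n+\log M)\big)\Big).
\]
For $\cW=\{\pm H_i\}$ and $\omega=1$, this bound is $M^{O(\eps^{-4}\log n)}$.
\end{theorem}

\begin{proof}
A cubic grid of mesh $\delta/\sqrt{\dim V}$ gives a net in step~3 with $O(\delta^{-2})^{\dim V}$ points. The bounds on the length and the running time follow by multiplying the numbers of choices. The norm bounds follow from \eqref{eq:phi}.

To prove completeness, fix $z$ and $x$, and take $\mu,\Sigma,\lambda$ from Proposition~\ref{prop:structure}. We use the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tropp}: the average of $k$ independent, centered, symmetric matrices of order at most $n$ and norm at most $r$ has norm at least $\eta$ with probability at most $2n\exp(-k\eta^2/(8r^2))$. The matrix $H_\lambda$ is the mean of a distribution on $\omega\cW$, and $\|H_\lambda\|\le1$. Sampling from this distribution and taking $r=2\omega$, we see that some $\tilde H$ in step~2 has $\|\tilde H-H_\lambda\|\le\eta$. Similarly, $b_\lambda$ is the mean of a distribution on $\{\pm b_i\}$. An average of $k$ samples has mean squared error at most $1/k$, so some $\tilde b$ has $\|\tilde b-b_\lambda\|\le\eta$.

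By Proposition~\ref{prop:structure}(b), the vector $e=(\tilde A+\delta I)\mu+\tilde Bz+\tilde b$ has norm at most $3\eta$. With $R=I-\varphi(\tilde A)(\tilde A+\delta I)$, we have the identity
\[
\mu=-\varphi(\tilde A)(\tilde Bz+\tilde b)+R\mu+\varphi(\tilde A)e .
\]
The last term has norm at most $6\eta/\delta=\delta$. The matrix $R$ preserves $V$ and $V^\perp$, and $\|R\|\le1+6/\delta\le7/\delta$. By Proposition~\ref{prop:structure}(c) and Weyl's inequality, the eigenvalues of $\tilde A$ on $V^\perp$ are at least $-\eta\ge-\delta/2$. So by \eqref{eq:phi}, the component of $R\mu$ in $V^\perp$ has norm at most $\delta$. Its component in $V$ is within $\delta$ of a net point $v$. Therefore
\[
\tilde\mu=-\varphi(\tilde A)(\tilde Bz+\tilde b)+v
\]
satisfies $\|\tilde\mu-\mu\|\le3\delta$ and $\|\tilde\mu\|\le2$. In particular,
\[
|q_i(z,\tilde\mu)-q_i(z,\mu)|\le3\delta\big(\|\tilde\mu+\mu\|+2\|B_iz+b_i\|\big)\le21\delta .
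\]

Finally, the vectors $a_i=A_i\tilde\mu+B_iz+b_i$ have norm at most $4$. Choose $g\in\cG$ for these vectors and $\Sigma$ by Proposition~\ref{prop:offsets}. The corresponding rule has $p(z)=\tilde\mu+g$, and
\[
q_i(z,p(z))=q_i(z,\tilde\mu)+g\tr A_ig+2a_i\tr g .
\]
This is within $21\delta+3\delta$ of $q_i(z,\mu)+\ip{A_i}{\Sigma}$. By Proposition~\ref{prop:structure}(a), it is within $25\delta=\eps$ of $q_i(z,x)$.
\end{proof}

\begin{remark}
Apply Theorem~\ref{thm:rules} to the constraints of Problem~\ref{pr:aro}, divided by two, with $z=(y,\zeta)/\sqrt2$. At each $(y,\zeta)$, use the rule with the smallest violation among those with $\|p(z)\|^2\le1+\eps$. This defines a piecewise affine policy with $N^{O(\eps^{-4}\log N)}$ pieces. At every $(y,\zeta)$, its violation exceeds $\min_{x\in E_x}\vio(y,\zeta,x)$ by at most $2\eps$. The pieces are described by quadratic inequalities and need not have small diameter.
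\end{remark}

\section{Eliminating the states, the uncertainty and the controls}\label{sec:elim}

\subsection{Approximation algorithm for general problems}

It is convenient to work with a class of problems that is closed under the elimination of a stage.

\begin{problem}[Multistage quadratic problem]\label{pr:multi}
Let $q=(q_1,\dots,q_m)$ consist of normalized quadratic functions, and let $\Psi:\R^m\to\R$ be $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Compute
\[
v^*=\opt_{u_1\in\B^{n_1}}\ \cdots\ \opt_{u_T\in\B^{n_T}}\ \Psi\big(q(u_1,\dots,u_T)\big),
\]
where each $\opt$ is a prescribed $\min$ or $\max$.
\end{problem}

Here $N=m+n_1+\dots+n_T$. The number $T$ is fixed, and all constants may depend on it. We rescale the blocks to balls of radius $\varrho=T^{-1/2}$, so that any history $(u_1,\dots,u_t)$ has norm at most one. We then divide $q$ by $T$. The objective becomes $F_T=\Psi_T\circ q^T$, where $q^T$ is normalized and $\Psi_T$ has Lipschitz constant $\ell_T=T$.

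An affine rule may leave the ball, so we penalize the excess. Let $\bar x$ be the projection of $x$ onto the ball of radius $\varrho$, and set $\beta=3\sqrt T$. For any normalized $q_i$, any $\|z\|\le1$ and any $x$,
\begin{equation}\label{eq:pen}
|q_i(z,x)-q_i(z,\bar x)|\le(\|x\|^2-\varrho^2)_++4(\|x\|-\varrho)_+\le\beta(\|x\|^2-\varrho^2)_+ .
\end{equation}

\begin{algo}[Backward elimination]\label{alg:elim}
For $t=T,\dots,1$, we are given $F_t=\Psi_t\circ q^t$, where $q^t$ is normalized and $\Psi_t$ is $\ell_t$-Lipschitz. Write $z=(u_1,\dots,u_{t-1})$ and $x=u_t$.
\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item Add $\|x\|^2$ to $q^t$. Compute an $\eps_t$-complete list $\cP_t$ for $q^t$ by Algorithm~\ref{alg:rules}, where $\eps_t=\eps/(2T(1+\beta)\ell_t)$.
\item If stage $t$ minimizes, define
\begin{equation}\label{eq:rec}
F_{t-1}(z)=\min_{p\in\cP_t}\Big[F_t(z,p(z))+\beta\ell_t\big(\|p(z)\|^2-\varrho^2\big)_+\Big].
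\end{equation}
If it maximizes, take the maximum and subtract the penalty.
\item Let $q^{t-1}$ consist of all functions $q^t_i(z,p(z))/\Gamma_t$ with $p\in\cP_t$, where $\Gamma_t\ge1$ is the smallest factor that makes them normalized. Then \eqref{eq:rec} has the form $\Psi_{t-1}\circ q^{t-1}$ with $\ell_{t-1}=(1+\beta)\ell_t\Gamma_t$.
\end{enumerate}
Evaluate the number $F_0$ recursively by \eqref{eq:rec}. Return $F_0$ and the projection $\hat u_1=\bar p$ of a point $p\in\cP_1$ that attains it.
\end{algo}

\begin{theorem}[Guarantees of Algorithm~\ref{alg:elim}]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $|F_0-v^*|\le\eps$. Fixing $u_1=\hat u_1$ changes the value of Problem~\ref{pr:multi} by at most $\eps$.
\item There is a constant $c=c(T)$ such that, with suitable dictionaries, the running time and the number of evaluations of $\Psi$ are at most
\[
\exp\Big(\min\big\{2^{\eps^{-c}}\log^2N,\ \ \eps^{-c}\log^{T+1}N\big\}\Big).
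\]
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (a). Suppose that stage $t$ minimizes; the other case is symmetric. By \eqref{eq:pen}, the bracket in \eqref{eq:rec} is at least $F_t(z,\overline{p(z)})$. Conversely, let $\|x\|\le\varrho$. Some $p\in\cP_t$ reproduces $q^t(z,x)$, including $\|x\|^2$, up to $\eps_t$. Its bracket is at most $F_t(z,x)+(1+\beta)\ell_t\eps_t$. Hence, for every history $z$,
\[
0\le F_{t-1}(z)-\min_{\|x\|\le\varrho}F_t(z,x)\le\frac{\eps}{2T}.
\]
Taking minima and maxima does not increase a uniform error. So each $F_t$ is within $\eps/2$ of the true value function after $t$ stages. In particular, $|F_0-v^*|\le\eps/2$. If the first stage minimizes, then $F_1(\hat u_1)\le F_0$, so the true value of $\hat u_1$ is at most $v^*+\eps$. The maximizing case is symmetric.

Now we prove (b). Theorem~\ref{thm:rules} gives $\Gamma_t=O(\eps_t^{-2})$, so $\ell_{t-1}=O(\ell_t^3\eps^{-2})$. Since $T$ is fixed, $1/\eps_t\le\eps^{-O(1)}$ for all $t$. Let $M_t$ be the number of functions passed to Algorithm~\ref{alg:rules} at stage $t$. Then $M_T=m+1$ and $M_{t-1}=M_t|\cP_t|+1$, where the last formula also defines $M_0$. The evaluation of $F_0$ visits a tree with $\prod_t|\cP_t|\le M_0$ leaves. It therefore suffices to estimate the bound of Theorem~\ref{thm:rules} at each stage.

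\emph{The second bound.} As the dictionary at stage $t$, take the matrices of $q^t$ and their negatives, with $\omega=1$. Then $\log M_{t-1}\le\eps^{-O(1)}\log M_t\log N$. After $T$ steps we obtain $\eps^{-O(1)}\log^{T+1}N$.

\emph{The first bound.} The number of functions becomes quasi-polynomial after one step. We show that their matrices still have a dictionary of polynomial size for fixed $\eps$.

Pad all matrices with zeros to order $n_1+\dots+n_T$. Let $\Pi_t$ and $\Pi_{\le t}$ be the projectors onto block $t$ and onto the first $t$ blocks. Call these projectors and the matrices of $q^T$ \emph{letters}. There are $O(N)$ letters, each of norm at most one. A matrix has \emph{type} $(d,\omega)$ if it is a linear combination of products of at most $d$ letters, with coefficients whose absolute values sum to at most $\omega$. A product of matrices of types $(d,\omega)$ and $(d',\omega')$ has type $(d+d',\omega\omega')$.

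The matrices at stage $T$ have type $(1,1)$. Suppose that those at stage $t$ have type $(d_t,\omega_t)$ with $d_t,\omega_t\ge1$. They are symmetric and supported on the first $t$ blocks. Hence $(\cW_t,\omega_t)$ is a dictionary for them, where
\[
\cW_t=\big\{\pm\tfrac12\Pi_{\le t}(w+w\tr)\Pi_{\le t}:\ w\text{ is a product of at most }d_t\text{ letters}\big\}.
\]
We have $\log|\cW_t|=O(d_t\log N)$. With this dictionary, the matrices $\tilde A=\Pi_t\tilde H\Pi_t$ and $\tilde B=\Pi_t\tilde H\Pi_{\le t-1}$ in Algorithm~\ref{alg:rules} have type $(d_t+4,\omega_t)$. Let $\delta_t=\eps_t/25$, and let $D_t\le\eps^{-O(1)}$ be the corresponding value of $D$. Expanding \eqref{eq:bern} shows that $\varphi(\tilde A)$ has type
\[
\Big(D_t(d_t+4),\ \frac2{\delta_t}\big(1+\omega_t/2\big)^{D_t}\Big).
\]
By \eqref{eq:rule}, if $q_i^t$ has matrix $H$, then $q_i^t(z,p(z))$ has matrix $E\tr HE$ with $E=\Pi_{\le t-1}-\varphi(\tilde A)\tilde B$. The vectors $\tilde b,v,g$ affect only its linear and constant terms. Dividing by $\Gamma_t\ge1$ preserves the type, and the added function $\|u_{t-1}\|^2$ has the letter $\Pi_{t-1}$ as its matrix. So we can take
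\[
d_{t-1}=O(D_td_t),\qquad\log\omega_{t-1}=O\big(D_t\log(2\omega_t)\big).
\]
Thus $d_t$ and $\log\omega_t$ are at most $\eps^{-O(1)}$ for all $t$. Theorem~\ref{thm:rules} now gives
\[
\log M_{t-1}\le2^{\eps^{-O(1)}}\log^2N+\eps^{-O(1)}\log M_t ,
\]
and the same bound holds for the logarithm of the time spent at stage $t$. In this recursion $\log M_t$ is not multiplied by $\log N$. The first bound follows after $T$ steps.
\end{proof}

\begin{corollary}[Global solution of the two-stage problem]\label{cor:aro}
Under Assumptions~\ref{as:basic} and~\ref{as:wlog}, one can in time \eqref{eq:time} either conclude that Problem~\ref{pr:aro} is infeasible, or find an $\eps$-robust $y\in E_y$ with $f(y)\le f^*+\eps$.
\end{corollary}

\begin{proof}
The values of $f$ lie in $[f(0)-3,f(0)+3]$. Take a grid of step at most $\eps/4$ on this interval, including its endpoints. For each grid point $\tau$, apply Theorem~\ref{thm:main} with $T=3$ and accuracy $\eps/4$ to
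\[
\min_y\max_\zeta\min_x\ \max\{f(y)-\tau,\ \vio(y,\zeta,x)\}.
\]
Accept $\tau$ if the computed value is at most $\eps/4$. Every $\tau\ge f^*$ is accepted, because the true value is then zero. So if no $\tau$ is accepted, the problem is infeasible. Otherwise, take the smallest accepted $\tau$, which satisfies $\tau\le f^*+\eps/4$. The true value for this $\tau$ is at most $\eps/2$, and the returned $y$ has value at most $3\eps/4$. Hence $y$ is $\eps$-robust and $f(y)\le\tau+3\eps/4\le f^*+\eps$.
\end{proof}

\subsection{Approximation algorithm for problems that are linear in the controls}\label{subsec:linear}

As observed in~\cite{KGM}, the controls in network problems often enter the equalities linearly and separately:
\begin{equation}\label{eq:linear}
L(y,\zeta,x)=L^0(\zeta,x)+J_yy .
\end{equation}
In this case we do not need an ellipsoid for $y$.

\begin{corollary}\label{cor:linear}
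Let \eqref{eq:linear} hold, and let $G$ be independent of $y$. Replace $E_y$ by any compact convex set $S_y$, and let $f$ be any continuous convex function. Assume that $\Omega,E_x$ are unit balls and that $L^0,G$ are normalized; the matrix $J_y$ is arbitrary. Then one can either conclude infeasibility, or find an $\eps$-robust $y\in S_y$ with $f(y)\le f^*$. This takes time \eqref{eq:time} plus $N^{O(\eps^{-4}\log N)}$ minimizations of $f$ over $S_y$ under additional linear constraints.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rules} with $n_z=0$, compute vectors $w_k$ such that each $L^0(0,x)$ with $x\in E_x$ is within $\eps/4$ of some $w_k$ in the maximum norm. By Theorem~\ref{thm:main}, approximate
\[
v_k=\max_\zeta\min_x\ \max\big\{\|L^0(\zeta,x)-w_k\|_\infty,\ \max_i(-G_i(\zeta,x))\big\}
\]
up to $\eps/4$. Keep $k$ if the computed value is at most $\eps/2$. For each kept $k$, minimize $f$ over $Y_k=\{y\in S_y:\|J_yy+w_k\|_\infty\le\eps/4\}$. Return the best point found, or report infeasibility if there is none.

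A kept $k$ has $v_k\le3\eps/4$, so all points of $Y_k$ are $\eps$-robust. Conversely, let $y$ be robustly feasible. Then $-J_yy=L^0(0,x)$ for some $x\in E_x$, so $y\in Y_k$ for some $k$. The responses for $y$ show that $v_k\le\eps/4$, so this $k$ is kept.
\end{proof}

\subsection{Exact robust feasibility}\label{subsec:exact}

So far we have assumed nothing about the Jacobian $J_x$ of $L$ with respect to $x$. The Implicit Decision Rules (IDR) condition of~\cite{KGM} asks for a solution at which $J_x$ is non-singular. A uniform version of it turns approximate solutions of the equalities into exact ones.

\begin{assumption}[Uniform regularity]\label{as:idr}
There are $\kappa\ge1$, $\sigma\in(0,1]$ and a norm $|\cdot|$ on the state space with the following properties at every point of the domain where $\vio\le\sigma$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $J_x$ has a right inverse $J_x^+$ with $|J_x^+r|\le\kappa\|r\|_\infty$ for all $r$.
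\item For all $d$, each $\nabla_xG_i\tr d$ is at most $\kappa|d|$ in absolute value. The $xx$-block $A$ of the matrix of each constraint satisfies $-\kappa|d|^2\le d\tr Ad\le\kappa|d|^2$.
\end{enumerate}
\end{assumption}

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{as:idr} hold, and let $f^\sigma<\infty$ be the optimal value of Problem~\ref{pr:aro} with the inequalities tightened to $G_i\ge\sigma$. Apply Corollary~\ref{cor:aro} or~\ref{cor:linear} to the tightened problem with $\eps=\sigma/(8\kappa^3)$. The returned $y$ has $f(y)\le f^\sigma+\eps$, and for every $\zeta\in\Omega$ there is $x$ with $L(y,\zeta,x)=0$ and $G(y,\zeta,x)\ge0$.
\end{corollary}

\begin{proof}
Fix $\zeta$, and take $x\in E_x$ with $\|L\|_\infty\le\eps$ and $G_i\ge\sigma-\eps$. Write $L(y,\zeta,x+d)=L+J_xd+Q(d)$, where $\|Q(d)\|_\infty\le\kappa|d|^2$. Since $4\kappa^3\eps\le1$, the map $d\mapsto-J_x^+(L+Q(d))$ sends the ball $|d|\le2\kappa\eps$ into itself. By Brouwer's theorem it has a fixed point $d$, and then $L(y,\zeta,x+d)=0$. Moreover,
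\[
G_i(y,\zeta,x+d)\ge\sigma-\eps-2\kappa^2\eps-4\kappa^3\eps^2\ge\sigma-4\kappa^2\eps>0.\qedhere
\]
\end{proof}

If the constraints imply $x\in E_x$, as they do when $E_x$ merely encloses $S_x$, then this $y$ is feasible for Problem~\ref{pr:aro} itself. For fixed $\kappa$ and $\sigma$, it is found in time $N^{O(\log N)}$.

\section{Lower bounds}\label{sec:lower}

ETH states that 3-SAT with $n$ variables needs time $2^{\Omega(n)}$. It implies that 3-colorability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$~\cite{IPZ}.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under ETH, no algorithm with running time $N^{o(\log N)}$ distinguishes normalized instances of Problem~\ref{pr:aro} with $\max_\zeta\min_x\vio=0$ from those with $\max_\zeta\min_x\vio\ge1/64$. This holds even if there are no controls, $n_x=m_{eq}$, and $J_x$ is non-singular at all solutions of the equalities.
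\item There are arbitrarily large systems of $M$ normalized quadratic functions of $n$ variables for which every $\eps$-complete list with $\eps<1/4$ has length $\exp(\Omega(\log^2(M+n)))$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use greedy codes. If $d\ge8\ln K$, one can find in time $2^{O(d)}$ a set of $K$ vectors in $\{\pm1\}^d$ that pairwise differ in at least $d/4$ coordinates. Indeed, by Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-d/8}$ of the cube.

\emph{A formula.} Take a graph with $k^2$ vertices, $k\ge2$, and split the vertices into $k$ groups of size $k$. Introduce a Boolean variable $X_{a,\chi}$ for each group $a\in[k]$ and each coloring $\chi\in[3]^k$ of that group. For each $a$, write the clause $\bigvee_\chi X_{a,\chi}$. For $a\ne a'$, write the clause $\neg X_{a,\chi}\vee\neg X_{a',\chi'}$ whenever $\chi$ and $\chi'$ create a monochromatic edge within the union of the two groups. The formula has $K=2^{O(k)}$ clauses. It is satisfiable if and only if the graph is 3-colorable.

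\emph{The uncertainty encodes an assignment.} Choose codewords $e(\chi)\in\{\pm1\}^{d_1}$ with $d_1=O(k)$. Index the coordinates of $\zeta$ by pairs $(r,s)\in[d_1]\times\{\pm1\}^k$, and define the normalized functions
\[
h_{a,\chi}(\zeta)=\sum_{r,s}s_a\,e(\chi)_r\,\zeta_{r,s}^2 .
\]
Attach the function $h_{a,\chi}-3/4$ to the literal $X_{a,\chi}$, and its negative to $\neg X_{a,\chi}$. All these \emph{literal functions} are at most $7/4$ on the unit ball.

Given colorings $\chi_1,\dots,\chi_k$ of the groups, define a unit vector $\zeta^*$ as follows. Set $\zeta^*_{r,s}=d_1^{-1/2}$ if $s=(e(\chi_1)_r,\dots,e(\chi_k)_r)$, and $\zeta^*_{r,s}=0$ otherwise. Then $h_{a,\chi}(\zeta^*)=e(\chi_a)\tr e(\chi)/d_1$, so
\begin{equation}\label{eq:code}
h_{a,\chi_a}(\zeta^*)=1,\qquad h_{a,\chi}(\zeta^*)\le1/2\ \text{ for }\chi\ne\chi_a .
\end{equation}
This already proves (b). The $3^{k^2}$ vectors $h(\zeta^*)$ are pairwise at distance at least $1/2$ in the maximum norm. Regard $\zeta$ as the last block, with $n_z=0$. A complete list then needs a different member for each of these vectors, while $M+n=2^{O(k)}$.

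\emph{The state selects a clause.} Choose a perfect square $d_2=O(k)$ with $d_2\ge8\ln K$. Scaling a code gives unit vectors $c_1,\dots,c_K\in\{\pm d_2^{-1/2}\}^{d_2}$ at pairwise distance at least one. Let $\mathcal N$ consist of the points of $(8\sqrt{d_2})^{-1}\mathbb Z^{d_2}$ in the unit ball. This is a $1/8$-net of the ball, and it has $2^{O(k)}$ points. For $w\in\mathcal N$, let $j(w)$ be the index of a nearest $c_j$. The second-stage constraints on $x\in\B^{d_2}$ are
\begin{align*}
x_i^2-1/d_2&=0&&\text{for all }i\in[d_2],\\
\|x-w\|^2-\tfrac18\psi(\zeta)&\ge0&&\text{for all }w\in\mathcal N\text{ and all literal functions }\psi\text{ of clause }j(w).
\end{align*}
They are normalized and have rational coefficients. The equalities have the properties stated in (a). The instance has size $N=2^{O(k)}$ and is built in time $2^{O(k)}$.

Suppose that the graph is not 3-colorable, and fix $\zeta$. Declare $X_{a,\chi}$ true if $h_{a,\chi}(\zeta)>3/4$. Some clause $j$ is false, so all its literal functions are non-positive at $\zeta$. Take $x=c_j$. The equalities hold, and so do the inequalities with $j(w)=j$. If $j(w)\ne j$, then $\|c_j-w\|\ge1/2$, and the inequality holds because $1/4\ge7/32$. Thus the instance is robustly feasible.

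Suppose now that the graph is 3-colorable, and let $\zeta^*$ encode a proper coloring. By \eqref{eq:code}, every clause has a literal function with $\psi(\zeta^*)\ge1/4$. For any $x$ in the ball, take $w\in\mathcal N$ with $\|x-w\|\le1/8$. One of the inequalities for $w$ is then violated by at least $1/32-1/64=1/64$.

An algorithm as in (a) would therefore decide 3-colorability in time $2^{o(k^2)}$, contradicting ETH.
\end{proof}

\begin{remark}\label{rem:box}
Both the ellipsoids and the bound on the number of stages are needed. On the box $[-1,1]^n$, the equalities $x_i^2=1$ and one linear inequality per clause encode 3-SAT at constant accuracy. With an unbounded number of one-dimensional stages, Problem~\ref{pr:multi} encodes quantified Boolean formulas: let $\Psi$ be the minimum over the clauses of the largest literal $\pm u_t$.
\end{remark}

\section{Adjustable ACOPF with uncertain injections}\label{sec:acopf}

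We apply the results to the robust ACOPF model of~\cite[Section~5.1]{KGM}. The state $x$ consists of the rectangular voltage coordinates, without the imaginary part at the reference bus, which is zero. The uncertain injections $\zeta$ lie in an ellipsoid $\Omega$ centered at zero. The controls lie in a box $S_y$. They are the active power and squared voltage set points, and an upper bound $t$ on the active power $P_s(\zeta,x)$ at the reference bus. We assume that the generation cost is convex. Up to constants and terms linear in the controls, every constraint function has the form $x\tr Yx+a\tr\zeta$.

Fix a voltage profile $\hat x$ and a radius $\gamma$. Let $f^*_\gamma$ be the lowest cost of a dispatch that has, for every $\zeta\in\Omega$, a feasible state with $\|x-\hat x\|\le\gamma$. A similar Euclidean trust region is used in~\cite{KGM}.

\begin{corollary}\label{cor:acopf}
Let $f^*_\gamma<\infty$. For any network, any participation factors and any correlation of the uncertainties, one can find within the bounds of Corollary~\ref{cor:linear} a dispatch in $S_y$ of cost at most $f^*_\gamma$ with the following property. For every $\zeta\in\Omega$ there is a state that violates each constraint by at most
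\[
\eps\Big(2\gamma^2\|Y\|+2\gamma\|Y\hat x\|+\max_{\zeta'\in\Omega}|a\tr\zeta'|\Big).
\]
For the constraint $P_s\le t$, the term $\eps\Delta$ is added, where $\Delta=P_s^{\max}-P_s^{\min}$.
\end{corollary}

\begin{proof}
The equalities have the form \eqref{eq:linear}, and $P_s\le t$ is the only second-stage inequality that contains a control. Replace it by $t-P_s-x_0=0$ and $x_0\ge0$, with a new state $x_0$. Every feasible state has $x_0\le\Delta$. Substitute $x=\hat x+\sqrt2\gamma u$ and $x_0=\Delta/2+\Delta u_0/\sqrt2$. The unit ball in $(u,u_0)$ contains all states in the definition of $f^*_\gamma$.

After the substitution, the norm of each constraint function is at most the bracket above. The exceptions are the new equality, whose bound is larger by $\Delta/2$, and the inequality $x_0\ge0$, whose norm is at most $\Delta/2$. Normalize these functions and apply Corollary~\ref{cor:linear}.
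\end{proof}

Each matrix $Y$ involves only one bus and its neighbors, and $a\tr\zeta$ is the fluctuation of the net injection at one bus. So for fixed $\gamma$ the tolerances depend only on local data. If Assumption~\ref{as:idr} holds, for example in the maximum norm on voltages, Corollary~\ref{cor:exact} gives exact solvability of the power flow equations on all of $\Omega$.

\section{Conclusions and directions for future research}\label{sec:concl}

A quadratic second stage over an ellipsoid can be replaced, to any fixed accuracy, by quasi-polynomially many affine decision rules. This holds even if its equalities have many solutions or singular ones. Repeating the replacement solves two-stage robust quadratic problems, and their analogues with a fixed number of stages, globally in time $N^{O(\log N)}$. Under ETH, the order of this exponent is optimal.

Several questions remain. First, our two bounds trade the dependence on $N$ against the dependence on $\eps$. We do not know whether time $\exp(\eps^{-O(1)}\log^2N)$ is possible. Second, Algorithm~\ref{alg:rules} enumerates all rules in advance, and most of them will be irrelevant for a given instance. Generating rules of the form \eqref{eq:rule} on demand could lead to a practical method. Finally, in large networks the voltages may vary over a region that is closer to a box than to a ball of fixed radius. By Remark~\ref{rem:box}, a guarantee in that regime would have to use the structure of the network equations.

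\end{document}
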